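# Learning finitely correlated states: the price of short marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fanizza, Galke, Lumbreras, Rouzé and Winter showed that a well-conditioned, translation-invariant finitely correlated state can be learned on $t$ sites, in trace norm, from $O(t^2)$ copies of a short marginal. We ask how much a learner can save with marginals on $L\le t$ sites and arbitrary collective measurements. Dimensions, conditioning and a small accuracy are fixed, and running time is unrestricted. For one fixed class of states generated with a single qubit of memory, $\tilde\Omega(t^2/L^4+t/L)$ copies are necessary in the worst case. Thus the exponent two is optimal for all windows of length $t^{o(1)}$. Conversely, a stability theorem in Bures distance shows that $\tilde O(t^2/L^3+t/L)$ copies suffice for every well-conditioned class, once $L$ exceeds a constant. The obstruction is quantum: for well-conditioned classical processes, $\tilde O(t/L)$ copies suffice when $L\ge C\log t$. Without translation invariance, the known cubic bound is optimal up to logarithms when each sample is one window of constant length, chosen in advance.

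## 1 Introduction

A finitely correlated state (FCS) on a spin chain is generated through a finite-dimensional linear memory [2]. A marginal of bounded length determines it. Fanizza et al. [1] proved that the reconstruction is stable: if the marginal is well conditioned, an error $\zeta$ in it causes an error $O(t\zeta)$ on $t$ sites. This gives a sample complexity of $O(t^2)$.

There is reason to suspect that this is wasteful. For independent coins, errors add in quadrature and $O(t)$ tosses suffice. One might expect the same of any rapidly mixing FCS, at least when the observed window is much longer than the correlation length. We show that this expectation holds for well-conditioned classical processes and fails for quantum states.

Our results, for fixed dimensions, conditioning and small accuracy, are the following.

- **A lower bound.** Learning from $L$-site marginals takes $\tilde\Omega(t^2/L^4+t/L)$ copies in the worst case, whatever the measurement. The hard states have one qubit of memory and uniformly bounded correlation length.
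- **An improved upper bound.** With collective measurements and $L$ above a constant, $\tilde O(t^2/L^3+t/L)$ copies suffice. Neither mixing nor a quantum model of the memory is assumed.
- **A separation from classical processes.** To learn while consuming only $\tilde O(t)$ sites in total, logarithmic windows suffice classically. Quantum states need windows of length $\tilde\Omega(t^{1/3})$, and length $t^{1/2}$ suffices.
- **Two further lower bounds.** A fixed informationally complete single-site measurement must be applied to $\tilde\Omega(t^2)$ sites, however long the available chains are. Without translation invariance, $\Omega(t^3/L^5)$ nonadaptively chosen windows are needed.

The first two bounds agree in their exponent for $L=t^{o(1)}$, and up to logarithms for $L\ge\sqrt t$. In between they differ by at most a factor $\tilde O(L)$, a gap we do not close.

### 1.1 Background and related work

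The quadratic dependence on $t$ goes back to the spectral algorithm for hidden Markov models of Hsu, Kakade and Zhang [3]. The linear extension maps that we use are variants of those in [1, 4]. The lower bound in [1] is linear in the length and concerns finite chains. Other tomography results treat exact quantum Markov chains [5], Gibbs states [6], or matrix product operators measured in their entirety [7]. We know of no earlier superlinear lower bound for a fixed, well-conditioned, translation-invariant class that allows the window to grow.

The closest relative of our example is the free-fermion state of Newsom and Levin [8]; see also [9]. It has an unoccupied extended mode, which makes the conditional mutual information decay algebraically. We need almost unoccupied modes at a nearly maximal density, with short windows unable to resolve them. We obtain them from Dyson's singularity for random hopping [10], through its random-walk description [11].

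Our classical bound combines known ideas. Golowich, Moitra and Rohatgi [12] proved exponential forgetting for observable hidden Markov models. To cover general linear memories we use an exterior-square argument of the kind introduced for quantum trajectories in [13]. We then apply the Hellinger subadditivity of Daskalakis and Pan [14]. Both learning algorithms use the hypothesis selection theorem of Bădescu and O'Donnell [15].

## 2 Results

### 2.1 The learning problem

Let $\omega$ be a translation-invariant state on a chain of $d$-dimensional sites, with $n$-site marginal $\omega_n$. Its *rank* $r$ is the rank of the bilinear form $(X,Y)\mapsto\omega(X\otimes Y)$, where $X$ and $Y$ are local operators on opposite sides of a cut. This is the minimal dimension of a linear realization [2]. We use the classes of [1].

**Definition 2.1.** The state $\omega$ belongs to $\mathcal S(m,s,\eta)$ if $r\le m$ and $\omega_{2s}$ has $r$ nonzero operator Schmidt coefficients across its middle, all at least $\eta$. It belongs to $\mathcal S_q(d_{\mathcal B},s,\eta)$ if it satisfies this condition on $\omega_{2s}$ and is generated sequentially by a quantum channel with memory dimension at most $d_{\mathcal B}$. It is *classical* if all its marginals are diagonal in the computational basis.

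For a class $\mathcal C$, let $n_{\mathcal C}(t,L,\epsilon)$ be the least $n$ for which the following is possible. For every $\omega\in\mathcal C$, one fixed measurement of $\omega_L^{\otimes n}$ returns, with probability at least $2/3$, a Hermitian operator $\hat\omega_t$ such that
$$\tfrac12\|\hat\omega_t-\omega_t\|_1\le\epsilon .$$
The bound of [1] is $O(t^2/\epsilon^2)$ for $L\ge 2s+1$.

Throughout, $0<\epsilon\le\epsilon_0$ for a small absolute constant $\epsilon_0$, and
$$h=\ln(2t/\epsilon).$$
The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d,m,s,\eta$.

### 2.2 Main theorems

Let $\mathcal Q=\mathcal S_q(2,1,2^{-13})$, with site dimension $d=4$.

**Theorem 2.2 (Lower bound).** There is an absolute constant $c$ such that, for all $1\le L\le t$,
$$n_{\mathcal Q}(t,L,\epsilon)\ \ge\ \frac{c}{\epsilon^2}\left(\frac{t^2}{L^4h^4}+\frac tL\right).$$
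This remains true for the subclass in which the memory channel has one eigenvalue $1$ and all others of modulus less than $1/2$.

The class is fixed, while the two hard states within it depend on $t,L,\epsilon$.

For the upper bounds we measure the local error in Bures distance,
$$b(\rho,\sigma)^2=2-2\|\sqrt\rho\sqrt\sigma\|_1,\qquad b_n=b(\omega_n,\omega_n').$$

**Theorem 2.3 (Stability).** Let $\omega,\omega'\in\mathcal S(m,s,\eta)$ and $5s\le L\le t$. For an absolute constant $C$,
$$\|\omega_t-\omega'_t\|_1\le C\Big(\frac m\eta\Big)^5\ln\!\Big(\frac{2t}L\Big)\left(\sqrt{\frac tL}+\frac{t\sqrt s}{L^{3/2}}\right)b_L .$$

**Theorem 2.4 (Classical stability).** Let $\omega,\omega'\in\mathcal S(m,s,\eta)$ be classical. For all $L\ge2$ and $t\ge1$,
$$b_t^2\le C\lceil t/L\rceil\,\big(b_L^2+e^{-cL}\big).$$

These give the following sample bounds. We make no claim about running time.

**Theorem 2.5 (Upper bounds).** For $\mathcal C\subseteq\mathcal S(m,s,\eta)$ and $5s\le L\le t$,
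$$n_{\mathcal C}(t,L,\epsilon)\le\frac{Ch^5}{\epsilon^2}\left(\frac{t^2}{L^3}+\frac tL\right).$$
If $\mathcal C$ consists of classical states and $Ch\le L\le t$, then
$$n_{\mathcal C}(t,L,\epsilon)\le \frac{Ch^3}{\epsilon^2}\,\frac tL .$$
In both cases the output is a marginal of a member of $\mathcal C$.

Taking $L=\lceil\sqrt t\rceil$, a learner with collective measurements needs only $\tilde O(t/\epsilon^2)$ sites. A fixed local measurement, such as a uniformly random Pauli measurement on each qubit, cannot achieve this.

**Corollary 2.6 (Single-site measurements).** Fix an informationally complete POVM on $\mathbb C^4$ with finitely many outcomes. Suppose a learner for $\mathcal Q$ applies it to every site of independent marginals, whose lengths are arbitrary but chosen in advance. If $t\ge Ch^3$, the total number of measured sites is at least $ct^2/(\epsilon^2h^8)$. The constants depend only on the POVM.

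For finite chains, the bound $\tilde O(t^3)$ of [1] spends a separate run on each observed window. With that accounting it is optimal up to logarithms.

**Theorem 2.7 (Finite chains).** Consider the states of $t$ qubits with the following property. Every cut has operator Schmidt rank at most $4$, and the marginal on the two adjacent sites has the same rank, with nonzero Schmidt coefficients at least $2^{-8}$. Suppose each sample is the marginal on one interval of length at most $L\le t/2$, and the intervals are chosen in advance. Learning this class to trace distance $\epsilon$, with probability $2/3$, requires at least $ct^3/(\epsilon^2L^5)$ samples, for an absolute constant $c$.

## 3 Mathematical tools and overview of proofs

### 3.1 Hiding noise in extended modes

Each site of our example carries a fermionic mode and a visible random sign. The signs define a random walk, and the correlation matrix has an almost unoccupied mode at each high peak of the walk. We tune the step size so that such peaks occur about once in $Lh^2$ sites.

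The second state is obtained by raising every occupation by $\delta$. On the whole chain, a particle in any peak mode reveals the change. The resulting distance is *linear* in $\delta$, at least of order $\delta t/(Lh^2)$. A window of length $L$ is too short to resolve these modes, and its squared Bures distance is *quadratic*, at most of order $\delta^2L^2$. Comparing the two gives Theorem 2.2.

The two states commute on each interval, but their common eigenbasis changes with the interval. This is why Theorem 2.4 does not apply to them.

### 3.2 Averaging over the position of a cut

Conditioning lets us replace an observable by one that ends shortly after a given cut, without changing its correlations with anything to the left. The replacement adds variance. The added terms at different cuts are orthogonal, so averaging over $q$ cuts divides that variance by $q$.

In this way a global test becomes a sum of window tests of small total variance, each controlled by $b_L$. The remainder is of second order, and a dyadic recursion bounds it.

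### 3.3 Classical processes

A well-conditioned classical process forgets its distant past at an exponential rate, conditionally on its recent past. It is therefore close to a Markov chain on blocks of logarithmic length. For Markov chains, squared Hellinger distances are subadditive.

## 4 Conclusions

The quadratic exponent of [1] cannot be lowered by better post-processing, by collective measurements, or by windows of subpolynomial length. Polynomially long windows do lower it, and they bring the total number of sites down to $\tilde O(t)$. Classical processes reach that regime with exponentially shorter windows.

We leave open the exact quantum threshold, which lies between $t^{1/3}$ and $t^{1/2}$ up to logarithms. Improving $q^{-1/2}$ to $q^{-1}$ in Lemma C.1, with a different choice of maps, would match the lower bound up to logarithms. We also do not know whether the quantum bound of Theorem 2.5 can be attained efficiently.

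# Appendix

Appendix A collects basic facts. Appendix B proves Theorem 2.2, and Appendix C proves Theorem 2.3. Appendix D treats classical processes and single-site measurements. Appendix E derives the learning algorithms, and Appendix F treats finite chains.

## A Preliminaries

The Bures distance is a metric that decreases under channels. Its square is subadditive on tensor products, and $b^2\le\|\rho-\sigma\|_1\le2b$. By Uhlmann's theorem, $\rho$ and $\sigma$ have purifications that differ by a vector of norm $b$. Expanding the expectation of a Hermitian $W$ gives
$$|\operatorname{Tr}W(\sigma-\rho)|\le 2b\sqrt{\operatorname{Tr}\rho W^2}+b^2\|W\|. \tag{1}$$

If $\frac12\|\omega_t-\omega'_t\|_1>2\epsilon$, a learner distinguishes $\omega$ from $\omega'$ with probability at least $2/3$. Its two possible inputs then have Bures distance at least $1/3$. For $n$ copies of the $L$-site marginal, this gives
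$$n\,b_L^2\ge1/9. \tag{2}$$

For $\omega\in\mathcal S(m,s,\eta)$, write $\omega_{2s}=\sum_{i=1}^r\sigma_iA_i\otimes B_i$, where each family is Hermitian and Hilbert–Schmidt orthonormal. In particular $\|A_i\|,\|B_i\|\le1$ and $\eta\le\sigma_i\le1$. The matrix $\omega(A_i\otimes B_j)=\sigma_i\delta_{ij}$ is an invertible $r\times r$ block of a form of rank $r$, so its Schur complement vanishes. For all local $X,Y$ on opposite sides of a cut,
$$\omega(X\otimes Y)=\sum_i\sigma_i^{-1}\,\omega(X\otimes B_i)\,\omega(A_i\otimes Y). \tag{3}$$

We identify $n$ qubits with $n$ fermionic modes by the Jordan–Wigner transformation, ordered from left to right. For a real symmetric matrix $0\le\Gamma\le1$, the Gaussian state $\rho_\Gamma$ occupies the eigenmodes of $\Gamma$ independently, with the eigenvalues as probabilities. We use three standard facts [16]:

- Rotating the modes conjugates $\Gamma$, and restricting to a subspace of modes compresses it.
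- The occupation numbers of sites $j\ne k$ have covariance $-\Gamma_{jk}^2$.
- A subspace with compression $\Gamma'$ is empty with probability $\det(1-\Gamma')$.

## B Lower bound for translation-invariant states

### B.1 Generation with one qubit of memory

Given $\alpha_j,\beta_j,\delta_j\in[0,1/4]$, let $\Gamma$ be the symmetric tridiagonal $n\times n$ matrix with
$$\Gamma_{jj}=\alpha_j^2+\beta_j^2+\delta_j,\qquad\Gamma_{j,j+1}=-\beta_j\alpha_{j+1}.$$
Write $\Gamma^0$ for this matrix with all $\delta_j=0$. With $\psi_0=\psi_{n+1}=0$,
$$\psi^{\mathsf T}\Gamma^0\psi=\sum_{j=0}^n(\alpha_{j+1}\psi_{j+1}-\beta_j\psi_j)^2. \tag{4}$$
Hence $0\le\Gamma^0\le1/4$.

**Lemma B.1.** The state $\rho_\Gamma$ is generated sequentially from a memory qubit in the state $\tau=\operatorname{diag}(3/4,1/4)$. The $j$-th channel depends only on $\alpha_j,\beta_j,\delta_j$. Its action on the memory sends every diagonal state to $\tau$ and multiplies $|0\rangle\langle1|$ by a number of modulus at most $\sqrt3/4$.

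*Proof.* The matrix
$$T=\begin{pmatrix}2\alpha_j&-\beta_j&\sqrt{\delta_j}\\0&1/2&0\end{pmatrix}$$
has Hilbert–Schmidt norm less than one. Append the two columns $(1-TT^{\mathsf T})^{1/2}$ and complete the rows to a $5\times5$ orthogonal matrix.

The channel places four qubits in the state $|1100\rangle$ to the right of the memory and applies this rotation of modes. It outputs the first qubit as the new site, keeps the second as the new memory, and discards the last three. Only qubits at the right end are added or removed, so the joint state stays Gaussian.

Suppose that before step $j$ the memory has occupation $1/4$, correlation $-\beta_{j-1}/2$ with site $j-1$, and zero correlation with earlier sites. The new site then has occupation $\alpha_j^2+\beta_j^2+\delta_j$. Its correlation is $-\beta_{j-1}\alpha_j$ with site $j-1$ and zero with earlier sites. The new memory has occupation $1/4$, correlation $-\beta_j/2$ with site $j$, and zero with earlier sites. By induction, the output is $\rho_\Gamma$.

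The new memory has occupation $1/4$ for every input, because $T_{21}=0$. The memory channel commutes with phase rotations. It therefore maps diagonal states to $\tau$, and $|0\rangle\langle1|$ to $\lambda|0\rangle\langle1|$ for some $\lambda$. Positivity of its Choi matrix gives $|\lambda|^2\le\frac34\cdot\frac14$. ∎

In particular, the marginal of $\rho_\Gamma$ on an interval is the Gaussian state of the corresponding principal submatrix.

**Lemma B.2.** If $0<\Gamma^0\le1/4$ and $0\le\delta\le1/4$, then
$$b(\rho_{\Gamma^0},\rho_{\Gamma^0+\delta})^2\le\tfrac12\delta^2\operatorname{Tr}(\Gamma^0)^{-1}.$$

*Proof.* Both states are products of Bernoulli distributions in the same eigenmodes. A mode with eigenvalue $\lambda$ contributes at most
$$(\sqrt{\lambda+\delta}-\sqrt\lambda)^2+(\sqrt{1-\lambda}-\sqrt{1-\lambda-\delta})^2\le\frac{\delta^2}{4\lambda}+\frac{\delta^2}{4(1-\lambda-\delta)}\le\frac{\delta^2}{2\lambda}.$$
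Sum over the modes. ∎

### B.2 The hard states

Fix $\gamma=L^{-1/2}$ and $\delta\in[0,1/4]$. At each site draw an independent uniform sign $x_j$, record it in a classical bit, and apply the channel of Lemma B.1 with
$$\alpha_j=\tfrac18e^{-\gamma x_j/2},\qquad\beta_j=\tfrac18e^{\gamma x_j/2},\qquad\delta_j=\delta .$$
This defines a translation-invariant state $\omega^\delta$ with $d=4$ and one qubit of memory. By Lemma B.1, its memory channel has spectrum $\{1,0,\lambda,\bar\lambda\}$ with $|\lambda|<1/2$.

**Lemma B.3.** The state $\omega^\delta$ belongs to $\mathcal Q$.

*Proof.* The qubit memory bounds the rank by $4$. For fixed signs, two adjacent modes are in the state
$$\sum_{a,a'\in\{0,1\}}p_{aa'}|a\rangle\langle a|\otimes|a'\rangle\langle a'|+g\big(|1\rangle\langle0|\otimes|0\rangle\langle1|+\text{h.c.}\big),\qquad g=\Gamma_{12}. \tag{5}$$
Its Schmidt coefficients are $|g|$, twice, and the singular values of the matrix $p$. Since $\|p\|\le1$, the latter are at least $|\det p|$. The determinant is the covariance of the two occupations, which is $-g^2$.

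Now average over the signs. The result again has the form (5). The mean occupation $\cosh(\gamma)/32+\delta$ does not depend on the signs, so the new determinant is $-\mathbb E g^2$. Moreover,
$$|\mathbb Eg|=\cosh^2(\gamma/2)/64\ge2^{-6}.$$
All four Schmidt coefficients of the averaged state are thus at least $2^{-12}$. Tracing out one bit has norm $\sqrt2$ on Hilbert–Schmidt space. Hence $\omega^\delta_2$ has four Schmidt coefficients of at least $2^{-13}$. ∎

### B.3 Short marginals are close

Write $S_j=x_1+\dots+x_j$, with $S_0=0$.

**Lemma B.4.** We have $b(\omega^0_L,\omega^\delta_L)^2\le650\,\delta^2L^2$.

*Proof.* Fix the signs, and let $u_i=\alpha_{i+1}\psi_{i+1}-\beta_i\psi_i$ be the differences in (4). Since $\beta_i/\alpha_i=e^{\gamma x_i}$,
$$\alpha_j\psi_j=\sum_{i=0}^{j-1}e^{\gamma(S_{j-1}-S_i)}u_i .$$
Thus $\Gamma^0$ is invertible, and the Cauchy–Schwarz inequality gives
$$(\Gamma^0)^{-1}_{jj}=\max_{\psi\ne0}\frac{\psi_j^2}{\psi^{\mathsf T}\Gamma^0\psi}\le64e\sum_{i=0}^{j-1}e^{2\gamma(S_{j-1}-S_i)}.$$
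Each exponential has mean at most $\cosh(2\gamma)^L\le e^{2\gamma^2L}=e^2$. Therefore $\mathbb E\operatorname{Tr}(\Gamma^0)^{-1}\le64e^3L^2$.

The signs have the same law in both states, so $b^2$ is the average of its values for fixed signs. Lemma B.2 and $32e^3<650$ finish the proof. ∎

### B.4 Long marginals are far apart

Put $w=\lceil Lh^2\rceil$ and $N=\lfloor t/(2w)\rfloor$.

**Lemma B.5.** If $N\ge240$, $\epsilon\le1/8$ and $\delta=480\epsilon/N$, then
$$\tfrac12\|\omega^0_t-\omega^\delta_t\|_1\ge\tfrac52\epsilon .$$

*Proof.* The assumptions give $\delta\le1/4$. Choose $N$ disjoint intervals of length $2w$. Number the sites of one of them $1,\dots,2w$, and call it a *peak* if
$$S_w\ge\sqrt w/2\quad\text{and}\quad S_{2w}-S_w\le-\sqrt w/2.$$
We have $\mathbb ES_w^2=w$ and $\mathbb ES_w^4\le3w^2$. By the Paley–Zygmund inequality and symmetry, each condition has probability at least $3/32$. So the intervals are peaks independently, each with probability at least $1/120$.

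On a peak, set $\psi_j=\alpha_j^{-1}e^{\gamma S_{j-1}}$, and let $\psi$ vanish outside it. Only the two boundary terms of (4) survive. Since $\|\psi\|^2\ge\psi_{w+1}^2\ge e^{2\gamma S_w}$,
$$\frac{\psi^{\mathsf T}\Gamma^0\psi}{\|\psi\|^2}\le\frac{1+e^{2\gamma S_{2w}}}{e^{2\gamma S_w}}\le2e^{-\gamma\sqrt w}\le2e^{-h}=\frac\epsilon t .$$

The normalized modes of different peaks are orthogonal. Consider the test that reads the signs, measures these modes, and accepts if any is occupied. Under $\omega^0$ it accepts with probability at most $N\epsilon/t\le\epsilon/2$.

Under $\omega^\delta$, every compression of the correlation matrix is at least $\delta$. Given $K$ peaks, the test therefore rejects with probability at most $(1-\delta)^K$. Averaging over the signs bounds this by
$$(1-\delta/120)^N\le e^{-4\epsilon}\le1-3\epsilon .$$
The two acceptance probabilities differ by at least $5\epsilon/2$. ∎

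*Proof of Theorem 2.2.* First take two sequences of independent coins, with biases $1/2$ and $1/2+C\epsilon/\sqrt t$. Both lie in $\mathcal Q$ and need no memory. For a suitable absolute $C$ and small $\epsilon_0$, the standard binomial estimate puts their $t$-site marginals at trace distance more than $2\epsilon$. Also $b_L^2=O(L\epsilon^2/t)$. By (2), $n\ge ct/(L\epsilon^2)$.

If $N<240$, then $t\le960Lh^2$, and this already implies the theorem. Otherwise $N\ge t/(8Lh^2)$, and Lemmas B.3–B.5 with (2) give
$$n\ge\frac{1}{5850\,\delta^2L^2}\ge\frac{c\,t^2}{\epsilon^2L^4h^4}.$$
The larger of the two bounds is at least half their sum. ∎

## C Stability in Bures distance

Put $\kappa=3m/\eta$, $q=\lfloor L/(5s)\rfloor$, $\ell=qs$ and $b=b_L$. Block $k$ consists of the sites $k\ell+1,\dots,(k+1)\ell$. Define
$$D(n)=\|\omega_{n\ell}-\omega'_{n\ell}\|_1.$$
This is nondecreasing in $n$, and $D(5)\le2b$.

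We work in the GNS Hilbert space of $\omega$, with $\|Y\|_\omega^2=\omega(Y^*Y)$. Let $P_a$ be the orthogonal projection onto the closure of the operators supported on sites $\le a$.

### C.1 Localizing an observable

**Lemma C.1.** There are Hermiticity-preserving linear maps $\mathcal R_k$ on local operators with the following properties.

1. $\mathcal R_k$ is the identity on blocks $<k$, tensored with a unital map from blocks $\ge k$ into block $k$.
2. $\|\mathcal R_kY\|\le\kappa\|Y\|$ and $\omega\circ\mathcal R_k=\omega$.
3. For an increasing sequence of operators $0\le Q_k\le1$ on the GNS space,
$$\|\mathcal R_kY-Q_kY\|_\omega\le\kappa\,q^{-1/2}\|Y\| .$$

*Proof.* For the cut after site $a$, and $Y$ to its right, define
$$\Phi_a(Y)=\omega(Y)\mathbb 1+\sum_i\sigma_i^{-1}\big(\omega(A_i\otimes Y)-\omega(A_i)\omega(Y)\big)B_i,$$
with $B_i$ on the sites $a+1,\dots,a+s$. Let $\mathcal E_a=\mathrm{id}_{\le a}\otimes\Phi_a$. This map is unital and preserves Hermiticity. A functional has the same norm and completely bounded norm, so $\|\mathcal E_a\|\le1+2m/\eta\le\kappa$. Equation (3) gives $\omega\circ\mathcal E_a=\omega$.

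For $X$ supported on sites $\le a$ and any local $Y$, we have
$$\omega(X\,\mathcal E_aY)=\omega(\mathcal E_a(XY))=\omega(XY).$$
Thus $P_a\mathcal E_aY=P_aY$. Since $\mathcal E_aY$ is supported on sites $\le a+s$,
$$\mathcal E_aY-P_aY=(P_{a+s}-P_a)\,\mathcal E_aY.$$
For $a=k\ell+is$ with $0\le i<q$, these vectors are mutually orthogonal, and each has norm at most $\kappa\|Y\|$. Take $\mathcal R_k$ and $Q_k$ to be the averages of $\mathcal E_a$ and $P_a$ over these $q$ cuts. ∎

The mirror construction gives maps $\mathcal L_k$ that send blocks $\le k$ into block $k$ and act as the identity on blocks $>k$. They satisfy property 2, and
$$\|\mathcal L_kY\|_\omega\le\|Y\|_\omega+\kappa\,q^{-1/2}\|Y\|. \tag{6}$$

For $j<k$, define the Hermitian functionals
$$\Delta_{j,k}=(\omega'-\omega)\circ\mathcal L_j\mathcal R_k,\qquad G_{j,k}=\Delta_{j,j+1}+\sum_{i=j}^{k-2}(\Delta_{i,i+2}-\Delta_{i,i+1}).$$
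Let $E(n)=\|\Delta_{0,n+1}-G_{0,n+1}\|$, so that $E(1)=0$. The map $\mathcal L_0\mathcal R_{n+1}$ fixes all operators on blocks $1,\dots,n$. Therefore
$$D(n)\le\|G_{0,n+1}\|+E(n). \tag{7}$$

### C.2 The first-order term

**Lemma C.2.** If $n\ge1$ and $b\sqrt n\le1$, then
$$\|G_{0,n+1}\|\le u(n):=8\kappa^2b\left(\sqrt n+n/\sqrt q\right).$$

*Proof.* It suffices to test on Hermitian $Y$ with $\|Y\|\le1$. The $i$-th summand of $G_{0,n+1}(Y)$ is $(\omega'-\omega)(W_i)$, where
$$W_i=\mathcal L_i(\mathcal R_{i+2}-\mathcal R_{i+1})Y .$$
This operator is Hermitian, is supported on three consecutive blocks, and has norm at most $2\kappa^2$. Lemma C.1 and (6) give
$$\|W_i\|_\omega\le\|(Q_{i+2}-Q_{i+1})Y\|_\omega+4\kappa^2/\sqrt q .$$
The differences $Q_{i+2}-Q_{i+1}$ are positive and their sum is at most $1$. The sum of their squares is therefore also at most $1$. By Cauchy–Schwarz,
$$\sum_{i=0}^{n-1}\|W_i\|_\omega\le\sqrt n+4\kappa^2n/\sqrt q .$$
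Apply (1) to each $W_i$, and use $\|\Delta_{0,1}\|\le2\kappa^2b$. This gives
$$|G_{0,n+1}(Y)|\le2\kappa^2b+2b\sqrt n+8\kappa^2bn/\sqrt q+2\kappa^2nb^2\le u(n).\qquad∎$$

### C.3 The remainder

**Lemma C.3.** For $n,n'\ge1$,
$$E(n+n')\le E(n)+E(n')+4\kappa^3D(n+2)D(n'+2).$$

*Proof.* Let $k=n+n'+1$. By definition, $G_{0,k}=G_{0,n+1}+G_{n,k}-\Delta_{n,n+1}$. Using translation invariance, it remains to bound the norm of
$$\Delta_{0,k}-\Delta_{0,n+1}-\Delta_{n,k}+\Delta_{n,n+1}=\omega'\circ(\mathcal L_0-\mathcal L_n)(\mathcal R_k-\mathcal R_{n+1}).$$
The terms containing $\omega$ have cancelled because all the maps preserve $\omega$.

Across the cut after block $n$, write $\mathcal L_0-\mathcal L_n=\mathcal U\otimes\mathrm{id}$ and $\mathcal R_k-\mathcal R_{n+1}=\mathrm{id}\otimes\mathcal V$. By (3) for $\omega'$, our functional equals $\sum_i(\sigma'_i)^{-1}f_i\otimes g_i$, where
$$f_i(X)=\omega'(\mathcal UX\otimes B_i'),\qquad g_i(Y)=\omega'(A_i'\otimes\mathcal VY).$$
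The operator $\mathcal UX\otimes B'_i$ has expectation zero in $\omega$. It is supported on blocks $0,\dots,n+1$ and has norm at most $2\kappa\|X\|$. Hence $\|f_i\|\le2\kappa D(n+2)$. In the same way, $\|g_i\|\le2\kappa D(n'+2)$. Finally, $\sum_i(\sigma'_i)^{-1}\le\kappa$. ∎

*Proof of Theorem 2.3.* Let $N=\lceil t/\ell\rceil$. Suppose first that
$$64\kappa^3\log_2(2N)\,u(N)\le1. \tag{8}$$
Then Lemma C.2 applies to every $n\le N$. We prove $D(n)\le2u(n)$ for these $n$ by strong induction. For $n\le5$ it follows from $D(5)\le2b$.

Let $n\ge6$. Split $n$ into two nearly equal parts, and continue until all parts equal $1$. By Lemma C.3, splitting a part of size $p\ge2$ contributes at most $4\kappa^3D(\lceil p/2\rceil+2)^2$ to $E(n)$. Since $\lceil p/2\rceil+2\le\min(2p,n-1)$, the induction hypothesis gives
$$D(\lceil p/2\rceil+2)\le2u(2p)\le4u(p)\le4\sqrt{p/n}\;u(n).$$
The parts at each level have total size at most $n$, and there are at most $\log_2(2n)$ levels. By (8),
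$$E(n)\le64\kappa^3\log_2(2n)\,u(n)^2\le u(n).$$
Equation (7) completes the induction.

If (8) fails, use $D(N)\le2$. In both cases,
$$D(N)\le128\kappa^3\log_2(2N)\,u(N).$$
Substituting $q\ge L/(10s)$ and $N\le11t/L$ proves the theorem. ∎

## D Classical processes

For a classical state, write $\omega(y)$ for the probability of the word $y$. Conditional laws given a word of probability zero are chosen arbitrarily.

**Lemma D.1.** Let $\omega\in\mathcal S(m,s,\eta)$ be classical. Summing over words $y$ of length $\ell$ and words $x,z$ of any fixed lengths,
$$\sum_{x,y,z}|\omega(xyz)-\omega(xy)\,\omega(z\mid y)|\le Ce^{-c\ell}.$$

*Proof.* The operators $A_i,B_i$ are diagonal. Define
$$M(y)_{ij}=\sigma_j^{-1}\omega(A_i\otimes|y\rangle\langle y|\otimes B_j),$$
$$\lambda(x)_i=\sigma_i^{-1}\omega(|x\rangle\langle x|\otimes B_i),\qquad\mu(z)_j=\omega(A_j\otimes|z\rangle\langle z|).$$
By (3), $M(yy')=M(y)M(y')$ and $\omega(xyz)=\lambda(x)^{\mathsf T}M(y)\mu(z)$. Also $\sum_x\|\lambda(x)\|\le m/\eta$ and $\sum_z\|\mu(z)\|\le m$.

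Let $\nu(y)=\|\wedge^2M(y)\|$, the product of the two largest singular values, or zero if $r=1$. Then
$$V(\ell)=\sum_{|y|=\ell}\sqrt{\nu(y)}\qquad\text{satisfies}\qquad V(\ell+\ell')\le V(\ell)V(\ell').$$

Let $X$ and $Z$ be the $s$ letters before and after a random word $Y_\ell$ of length $\ell$. Let $\theta(y)$ be the $\ell^1$ distance between their joint law given $Y_\ell=y$ and the product of its marginals. The matrix $M(y)/\omega(y)$ has norm at most $C$ and lies within $C\theta(y)$ of a matrix of rank at most one. Thus $\nu(y)\le C\omega(y)^2\theta(y)$. The inequalities of Pinsker and Jensen give
$$V(\ell)\le C\,I(X:Z\mid Y_\ell)^{1/4}\le C.$$
By the chain rule, $\sum_{k\ge1}I(X:Z\mid Y_{ks})\le s\ln d$. Hence $V(\ell_0)\le1/2$ for some $\ell_0\le C$. Submultiplicativity now gives $V(\ell)\le Ce^{-c\ell}$.

Finally, the minors obey
$$|\omega(xyz)\omega(x'yz')-\omega(xyz')\omega(x'yz)|\le\nu(y)\,\|\lambda(x)\|\,\|\lambda(x')\|\,\|\mu(z)\|\,\|\mu(z')\| .$$
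Sum over $x',z'$ inside the absolute value, and over $x,z$ outside it. For $\omega(y)>0$ we obtain
$$\sum_{x,z}|\omega(xyz)-\omega(xy)\omega(z\mid y)|\le\min\left\{2\omega(y),\frac{C\nu(y)}{\omega(y)}\right\}\le C\sqrt{\nu(y)}.$$
Summing over $y$ proves the lemma. ∎

*Proof of Theorem 2.4.* Put $\ell=\lfloor L/2\rfloor$ and $N=\max(2,\lceil t/\ell\rceil)$. Let $p$ and $p'$ be the stationary Markov chains on $N$ blocks of length $\ell$ whose two-block marginals are $\omega_{2\ell}$ and $\omega'_{2\ell}$. Replace the conditional laws of $\omega$ by those of $p$, one block at a time. Lemma D.1 gives
$$b(\omega_{N\ell},p)^2\le\|\omega_{N\ell}-p\|_1\le CNe^{-c\ell},$$
and the same holds for $\omega'$ and $p'$.

It remains to show $b(p,p')^2\le Nb_L^2$, a case of [14] whose proof we recall. Let $F_k$ be the fidelity $\sum\sqrt{pp'}$ on the first $k$ blocks, and $f(y)$ the fidelity between the two transition laws from $y$. Applying Cauchy–Schwarz to the sum over the first $k-1$ blocks,
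$$F_k-F_{k+1}\le\sum_y\sqrt{\omega(y)\omega'(y)}\,(1-f(y))=F_1-F_2\le b_L^2/2.$$
Sum over $k$, and use the triangle inequality for $b$. ∎

*Proof of Corollary 2.6.* The measurement is an injective linear map on one-site operators. Let $a>0$ be its least singular value. By Lemma B.3, the outcome process of every hard state is a classical member of $\mathcal S(4,1,a^22^{-13})$.

Take the pair of Lemma B.5 with $L=\lceil C_1h\rceil$. The assumption $t\ge Ch^3$ ensures $N\ge240$, and then $\epsilon/t\le\delta\le C\epsilon h^3/t$. Choose $C_1$ so that $e^{-cL}\le(\epsilon/t)^2$ in Theorem 2.4. By that theorem and Lemma B.4, the outcomes on $T$ consecutive sites have squared Bures distance at most
$$CT\delta^2L^2\le CT\epsilon^2h^8/t^2 .$$
These bounds add over independent marginals. As in (2), their sum must be at least $1/9$. ∎

## E From stability to learning

We use the following case of [15, Theorem 1.5]. Given $M$ known states and $O(\log^3(2M))$ copies of a state $\rho$, one can select, with probability at least $2/3$, a known state within trace distance $3.01\,\mathrm{OPT}+1/4$ of $\rho$. Here $\mathrm{OPT}$ is the distance from $\rho$ to the nearest known state. The number of copies does not depend on the dimension.

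*Proof of Theorem 2.5.* Fix an integer $k\ge1$ and put $\zeta=c/(kL^2)^2$. Choose a maximal set $\mathcal N\subseteq\mathcal C$ whose $5s$-site marginals are $\zeta$-separated in trace norm. A volume bound gives $|\mathcal N|\le(3/\zeta)^{d^{10s}}$.

Every $\omega\in\mathcal C$ has a neighbour $\omega'\in\mathcal N$ with $b_{5s}\le\sqrt\zeta$. Theorem 2.3, with window length $5s$, gives
$$\|\omega_L^{\otimes k}-(\omega'_L)^{\otimes k}\|_1\le CkL^2\sqrt\zeta\le1/10$$
if $c$ is small enough.

Apply hypothesis selection to these $k$-fold tensor powers. It uses $O(k\log^3(2kL))$ copies of $\omega_L$. With probability at least $2/3$, it returns $\hat\omega\in\mathcal N$ with $\hat\omega_L^{\otimes k}$ within trace distance $1/2$ of $\omega_L^{\otimes k}$. The fidelity of these tensor powers is then at least $1/2$, so
$$b(\omega_L,\hat\omega_L)^2\le2(1-2^{-1/k})\le2/k .$$

For the general bound, apply Theorem 2.3 with $k=\lceil Ch^2\epsilon^{-2}(t^2/L^3+t/L)\rceil$. For the classical bound, apply Theorem 2.4 with $k=\lceil Ct/(L\epsilon^2)\rceil$. Its exponential term is negligible because $L\ge Ch$. In both cases $\log(2kL)\le Ch$. ∎

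## F Non-translation-invariant states on a finite chain

*Proof of Theorem 2.7.* Divide the chain into $N=\lfloor t/(2L)\rfloor$ blocks of length $2L$, and leave any remaining sites empty. Put $\delta=64\epsilon/N$, with $\epsilon_0\le1/256$.

For $v\in\{0,1\}^N$, define a state $\rho^v$ by the construction of Section B.1. Inside block $k$, take $\delta_j=\delta v_k$ and $\alpha_j=\beta_j=1/4$, except that $\alpha_j=0$ at its first site and $\beta_j=0$ at its last.

*Membership.* The state is a product over blocks. Cuts outside the blocks have rank one, with two-site Schmidt coefficient at least $1/2$. Cuts inside a block have rank at most $4$ by Lemma B.1. There (5) has $|g|=1/16$, so the two-site marginal has four Schmidt coefficients of at least $2^{-8}$.

*A learner recovers most of $v$.* By (4), the constant vector on block $k$ is an eigenmode with occupation $\delta v_k$. Let $\Pi_k$ project onto the event that it is the only occupied one among these $N$ modes. The $\Pi_k$ are mutually orthogonal. The probability $\operatorname{Tr}\rho^v\Pi_k$ is zero if $v_k=0$, and at least $\delta(1-N\delta)\ge\delta/2$ if $v_k=1$.

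Given an estimate $\hat\rho$, guess $v_k$ by comparing $\operatorname{Tr}\hat\rho\,\Pi_k$ with $\delta/4$. If $\|\hat\rho-\rho^v\|_1\le2\epsilon$, at most $8\epsilon/\delta=N/8$ guesses are wrong. The expected fraction of wrong guesses is thus at most $\frac23\cdot\frac18+\frac13=\frac5{12}$.

*Each window reveals little.* A window meets a block in a proper subinterval of length at most $L$. On that subinterval, (4) contains at least one boundary term $\psi_j^2/16$. Summing differences from that boundary gives $(\Gamma^0)^{-1}_{jj}\le16L$ for the restricted matrix. By Lemma B.2, flipping $v_k$ changes a window that meets block $k$ by at most $8\delta^2L^2$ in squared Bures distance. Other windows are unchanged.

Let $n_k$ of the $n$ windows meet block $k$, so that $\sum_kn_k\le2n$. For uniformly random $v$, every guess of $v_k$ is wrong with probability at least $\frac12(1-\delta L\sqrt{8n_k})$. Averaging over $k$ gives
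$$\frac16\le\frac{\delta L}N\sum_k\sqrt{8n_k}\le4\delta L\sqrt{n/N}.$$
Since $N\ge t/(4L)$,
$$n\ge\frac{N}{576\,\delta^2L^2}\ge\frac{c\,t^3}{\epsilon^2L^5}.\qquad∎$$
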